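# In-domain control of semilinear heat equations: nonlinearity removes the arithmetic obstruction to pointwise null control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one interior point actuator can steer the linear heat equation to zero depends on the arithmetic of its position. This paper shows that the dependence disappears for $z_t=z_{xx}+f(z)+u(t)\delta_a$ as soon as $f\in C^2$, with $f(0)=0$, is not linear. Under Dirichlet, Neumann or dissipative Robin conditions, all small states can be steered exactly to zero in any prescribed time if and only if the actuator and the boundary conditions are not mirror symmetric. The controls are small in $L^q$, $q<2$. They are small in any given $C^m$ if $f$ is smooth and has a nonzero derivative of order at least two at the origin. If $f$ is a polynomial of even degree at least four and the configuration is not symmetric, the $L^q$ result holds at every steady state, and any two steady states in the same connected component can be joined exactly. The design combines a flat trajectory with short pulses of the zero dynamics, whose nonlinear interaction acts as a dipole actuator.

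## 1. Introduction

With a control acting on an open set, the heat equation is null controllable in any time, and semilinear equations inherit this property locally [1, 2]. A point actuator behaves differently. For Dirichlet conditions on $(0,1)$ and an actuator at $a$, Dolecki [3] found the minimal null control time
$$T_0(a)=\limsup_{n\to\infty}\frac{-\log|\sin n\pi a|}{n^2\pi^2},$$
which takes every value in $[0,\infty]$ (see also [4]). At a rational point, infinitely many modes cannot be influenced at all. The known remedy is to move the actuator [5, 6].

Zheng and Zhu [7] combined the zero-dynamics design of [8] with flatness [9] to regulate the linear equation asymptotically to a set point, using fixed point actuators. Their flat parametrization is valid at every position, including the uncontrollable ones. We use this feature to ask whether a fixed point actuator can reach a set point *exactly* when the equation is nonlinear.

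That nonlinear terms can recover lost directions is the principle behind the return method and power series expansions [10, 11]. With a scalar input, quadratic terms often obstruct small-time controllability instead [12]. Beauchard and Marbach [13] recovered infinitely many directions for parabolic equations with specially constructed nonlocal nonlinearities. Bournissou [14] recovered a direction for a Schrödinger equation through a cubic term. These are the closest results known to us. Here the nonlinearity is local, and both it and the actuator are prescribed.

We prove that every nonlinear $f\in C^2$ with $f(0)=0$ gives small-time local null controllability in every configuration that is not mirror symmetric (Theorem 9). For polynomials of even degree at least four, the same holds at every steady state. This gives, with one interior point actuator, the steady-state controllability that Coron and Trélat [15] obtained with boundary control (Theorem 10).

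The mechanism is the following. A very short pulse of the zero dynamics is even about $a$, and the actuator can absorb it almost entirely, nonlinear effects included. While it lasts, it creates an even potential. A flat trajectory can be arranged to be nearly odd about $a$ at that instant. The product of the two is an odd source concentrated at $a$, that is, a dipole. No eigenfunction vanishes at $a$ together with its derivative, so no small divisor remains.

Section 2 sets up the problem. Section 3 constructs the dipole, and Section 4 uses it for exact motion planning. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Setting

Let $a\in(0,1)$, $f\in C^2(\mathbb R)$ and $k_0,k_1\in[0,\infty]$, where $k_i=\infty$ means the Dirichlet condition. Consider
$$
\begin{aligned}
&z_t-z_{xx}=f(z)+u(t)\delta_a,\qquad 0<x<1,\\
&z_x(0,t)=k_0z(0,t),\quad z_x(1,t)=-k_1z(1,t),\quad z(\cdot,0)=\phi\in L^\infty(0,1).
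\end{aligned}\tag{1}
$$
As in [7], the source amounts to the jump condition $u=-[z_x]_a$. A *solution* is a bounded real function satisfying Duhamel's formula. It is unique by Gronwall's lemma. The configuration is *not symmetric* if
$$a\ne\tfrac12\quad\text{or}\quad k_0\neq k_1.\tag{2}$$

A *steady state* $\bar z$ is a time-independent solution with a constant control $\bar u$. Steady states are compared in the sup norm. The *mean slope* of $\bar z$ is $b=\frac12(\bar z'(a^+)+\bar z'(a^-))$. We write $y=x-a$.

**Problem 1.** Let $\mathcal U$ be $L^q$ with $1\le q<2$, or $C^m$. Call (1) *$\mathcal U$-controllable at $\bar z$* if for all $T,\varepsilon_0>0$ there is $r_0>0$ with the following property. Whenever $\|\phi-\bar z\|_\infty\le r_0$, some control with $\|u-\bar u\|_{\mathcal U(0,T)}\le\varepsilon_0$ has a solution on $[0,T]$ with $z(T)=\bar z$. For which positions $a$ does this hold?

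We may and do assume $q>4/3$.

**Lemma 1.** *If $f(0)=0$ and (2) fails, only states with $\phi(x)=\phi(1-x)$ can be steered to zero.*

*Proof.* The function $z(x,t)-z(1-x,t)$ solves a heat equation with a bounded potential and no source. By backward uniqueness [16], it vanishes initially if it vanishes at time $T$. □

For a steady state $\bar z$, put $V=f'(\bar z)$ and $A=\partial_x^2+V$, with the boundary conditions of (1). Let $(e_n)_{n\ge1}$ be its orthonormal eigenfunctions, with $Ae_n=-\lambda_ne_n$. Set
$$p_t(x,x')=\sum_n e^{-\lambda_nt}e_n(x)e_n(x'),\qquad d_t=\partial_{x'}p_t(\cdot,a).$$
Thus $d_t$ is the response to a unit dipole impulse. We use two standard facts.

**(F1)** Locally uniformly in $\bar z$, and for $l\le2$,
$$\lambda_{n+1}-\lambda_n\ge C^{-1},\qquad C^{-1}n^2-C\le\lambda_n\le Cn^2,$$
$$\|e_n^{(l)}\|_\infty\le Cn^l,\qquad e_n(a)^2+e_n'(a)^2\ge C^{-1}.$$

**(F2)** For a heat equation with a bounded potential, the evolution over a time $t\le1$ is bounded on $L^\infty$. It maps finite measures to $L^\infty$ with norm at most $Ct^{-1/2}$.

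In particular, suppose a bounded function solves (1) up to a uniformly small residual. Then the exact solution with the same data exists on the same time interval, of length at most one, and (F2) bounds the difference in terms of the residual.

Throughout, $L$ is a large parameter and
$$\rho=e^{-L},\qquad \Delta=L^{-3/4}.$$
We write $X\lesssim X'$ when $X\le e^{o(L)}X'$. Fix an even cutoff $0\le\chi\le1$ of Gevrey order $6/5$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Put $\psi=\chi/\int\chi$.

The aim of the control design is the following property.

**Property (D) at $\bar z$.** There are $\nu\in(0,1]$, $K$ and $L_0$ such that, for $L\ge L_0$ and $|\alpha|\le\rho$, some $u\in C_c^\infty(-\Delta/2,\Delta/2)$ has the following effect. The solution with control $\bar u+u$ and $z(-\Delta/2)=\bar z$ exists up to time $\Delta/2$, and
$$|z|\le K,\qquad \|u\|_{\mathcal U}\le\rho^\nu,\qquad \|z(\Delta/2)-\bar z-\alpha\, d_{\Delta/2}\|_\infty\le\rho^{1+\nu}.$$

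## 3. Control Design Based on Flat Trajectories and Zero-Dynamics Pulses

### 3.1. A flat trajectory that is odd at the actuator

**Lemma 2.** *Assume (2), and let $\bar z^\circ$ be a steady state with mean slope zero. For every steady state $\bar z$ near $\bar z^\circ$ there are $w$ and a smooth $u^w$, compactly supported in $|t|<\Delta/2$, such that*
$$w_t=Aw+u^w\delta_a,\qquad \|w\|_\infty+\|u^w\|_{C^m}\lesssim1,$$
$$w=y+O(y^2+|t|)\quad\text{for }|t|\le\Delta/4 .$$
*The bounds are uniform in $\bar z$. If $\bar z=0$ and $c=f'(0)$, then for any given $M$ the last property can be replaced by $w=e^{ct}y+O((y^2+|t|)^M)$.*

*Proof.* Let $\varphi_i(x,s)$, $i=0,1$, solve $\varphi''+V\varphi=s\varphi$, with fixed nonzero Cauchy data at $x=i$ that satisfy the boundary condition there. Put
$$\Phi(x,s)=\varphi_0(\min(x,a),s)\,\varphi_1(\max(x,a),s)=\sum_n\Phi_n(x)s^n.$$
On each side of $a$ we have $|\partial_x^l\Phi|\le Ce^{C\sqrt{|s|}}$ for $l\le2$. Cauchy's estimates give $|\Phi_n^{(l)}|\le C^{n+1}/n!^2$. So for any basic output $\eta$ of Gevrey order less than two,
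$$w=\sum_n\Phi_n(x)\,\eta^{(n)}(t),\qquad u^w=-[w_x]_a\tag{3}$$
solves the linear equation. For $V=0$ this is the parametrization of [7].

Take first $\bar z=\bar z^\circ$. We claim that a polynomial $\eta$ can give arbitrary values to
$$\partial_t^iw(a,0),\quad\partial_t^iw_x(a^-,0),\quad\partial_t^iw_x(a^+,0),\qquad 0\le i<M.\tag{4}$$
Otherwise these functionals of $\eta$ are linearly dependent. Then there are polynomials $\pi_0,\pi_1,\pi_2$ in $s$, not all zero, with
$$\pi_0\varphi_0\varphi_1+\pi_1\varphi_0'\varphi_1+\pi_2\varphi_0\varphi_1'=0\quad\text{at }x=a,\text{ for all }s.$$

The zeros of $\varphi_i(a,\cdot)$ are the eigenvalues of the zero dynamics on the corresponding side. There are infinitely many, and $\varphi_i'(a,\cdot)$ vanishes at none of them. If $\pi_2=0$, division by $\varphi_1$ therefore gives $\pi_1=0$ and then $\pi_0=0$. The case $\pi_1=0$ is the same. Hence $\pi_1\pi_2\ne0$, and the two zero sets agree up to finitely many points.

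Their $n$-th elements are asymptotic to $-(\pi n/a)^2$ and $-(\pi n/(1-a))^2$, so $a=\frac12$. As the mean slope is zero, ODE uniqueness makes $\bar z^\circ$ and $V$ even about $\frac12$. At a common zero $s$, the functions $\varphi_0(1-x,s)$ and $\varphi_1(x,s)$ are then proportional. Thus $k_0=k_1$, contradicting (2). This proves the claim.

By continuity, the claim with $M=1$ holds uniformly for nearby $\bar z$. Choose a polynomial $\eta_0$ with $w(a,0)=0$ and $w_x(a^\pm,0)=1$. If $\bar z=0$, give (4) instead the values that it takes for the solution $e^{ct}y$. By the equation, all one-sided derivatives $\partial_t^i\partial_x^l$ of the difference then vanish at $(a,0)$ for $2i+l<2M$.

Finally use $\eta=\chi(t/\Delta)\eta_0(t)$. Since (3) is local in time, $w$ is unchanged for $|t|\le\Delta/4$. From $|\eta^{(n)}|\le C^{n+1}\Delta^{-n}n!^{6/5}$, the required norms are at most $\exp(C\Delta^{-5/4})=\exp(CL^{15/16})$. □

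### 3.2. Even pulses

Pulses are described in the variables $Y=y/\sqrt\theta$ and $\sigma=t/\theta$, with $\theta$ small. Put $\Lambda=1+Y^2+|\sigma|$. The set $\{\Lambda\le R\}$ has area $O(R^{3/2})$. Let $\mathcal X_M$ be the space of continuous functions on $\mathbb R^2$ with finite norm $\sup\Lambda^M|Z|$.

Let $\mathcal Z$ be the space of real functions
$$Z(Y,\sigma)=\frac1{\sqrt{2\pi}}\int\Theta(\omega)\,e^{i\omega\sigma-\kappa|Y|}\,d\omega,\qquad \Theta\in C_c^\infty(\mathbb R\setminus\{0\}),$$
where $\kappa=\sqrt{i\omega}$ and $\operatorname{Re}\kappa>0$. These functions solve the forced zero dynamics on two half-lines. They are even in $Y$ and belong to every $\mathcal X_M$. They satisfy $Z_\sigma-Z_{YY}=U(\sigma)\delta_0(Y)$ with $U$ in the Schwartz class.

For a locally Lipschitz function $G$ and $h\in\mathbb R$, define
$$J_G(h,Z)=\iint\big(G(h+Z)-G(h)\big)\,Y^2\,dY\,d\sigma .$$

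**Lemma 3.** *If $G$ is not affine, then $J_G(0,Z)\neq0$ for some $Z\in\mathcal Z$.*

*Proof.* Suppose $J_G(0,\cdot)=0$ on $\mathcal Z$. Given $h$, choose $Z_*\in\mathcal Z$ with $Z_*(0,0)=h$. For $Z\in\mathcal Z$ put $Z^\lambda=Z(\lambda Y,\lambda^2\sigma)\in\mathcal Z$. Rescaling and dominated convergence give
$$0=\lambda^5\big(J_G(0,Z_*+Z^\lambda)-J_G(0,Z_*)\big)\longrightarrow J_G(h,Z)\qquad(\lambda\to\infty).$$
So $J_G$ vanishes identically, and so does $J_{\tilde G}$ for every mollification $\tilde G$ of $G$. Differentiating $J_{\tilde G}(h,sZ)$ twice at $s=0$ gives $\tilde G''(h)\iint Z^2Y^2=0$. Hence $G$ is affine. □

Let $E$ be the heat kernel of the line, extended by zero to negative times. Write $\mathcal GF=E*F$ for the space-time convolution. Then
$$\|\mathcal GF\|_\infty\le\int\sup_Y|F|\,d\sigma.\tag{5}$$

Define polynomials $H_l$ by $e^{\xi Y-\xi^2\sigma}=\sum_l\xi^lH_l(Y,\sigma)$. The polynomial $H_l$ has parabolic degree $l$ and parity $(-1)^l$ in $Y$. Also $H_1=Y$ and $H_{2i}(0,\sigma)=(-\sigma)^i/i!$. A smooth solution of $\Psi_\sigma+\Psi_{YY}=0$ has the parabolic Taylor expansion $\sum_l\partial_Y^l\Psi(0,0)H_l$.

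The next lemma says that the actuator can absorb an even source. It rests on the classical link between vanishing moments and decay [17].

**Lemma 4.** *Let $M\ge1$ be an integer. There is a bounded linear map $F\mapsto U_F$ from the functions of $\mathcal X_{M+2}$ that are even in $Y$ into a finite-dimensional subspace of $C_c^\infty(-1,1)$, such that*
$$\mathcal RF=\mathcal G(F+U_F\delta_0)$$
*defines a bounded operator into the even functions of $\mathcal X_M$.*

*Proof.* Prescribe the first $M$ moments of $U_F$ so that the measure $F+U_F\delta_0$ annihilates $H_{2i}$ for $i<M$. By parity, it annihilates every $H_l$ with $l<2M$.

Let $F$ have norm one. Then $\mathcal RF$ is bounded and continuous, so it suffices to consider a point $(Y,\sigma)$ where $\Lambda=R\ge16$. Write $\Lambda'=\Lambda(Y',\sigma')$ for the source point.

By (5), sources in $\{\Lambda'>R/8\}$ contribute $O(R^{-M-1})$. On $\{\Lambda'\le R/8\}$, the homogeneity of $E$ and its smoothness away from the origin give
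$$E(Y-Y',\sigma-\sigma')=\sum_{l<2M}c_lH_l(Y',\sigma')+O(R^{-M-1/2}\Lambda'^M),\qquad c_l=O(R^{-(l+1)/2}).$$
The remainder contributes $O(R^{-M-1/2})$. The integral of $H_l$ against the source over this region is minus its integral over the complement, which is $O(R^{l/2-M-1/2})$. Each term of the sum therefore contributes $O(R^{-M-1})$. □

### 3.3. The dipole at the zero state

Let $f(0)=0$, $c=f'(0)$ and $g(z)=f(z)-cz$. We treat two cases, each with its own pulse amplitude $\varepsilon$.

* **(A)** $f$ is not a polynomial of degree at most two, $\mathcal U=L^q$, and $\varepsilon=1$.
* **(B)** $f\in C^\infty$, $f^{(p)}(0)\ne0$ for some $p\ge2$, $\mathcal U=C^m$, and $\varepsilon=\theta^{m+2}$.

Let $\varpi_0>0$ be smooth, equal to $e^{ct}$ for $|t|\le1$ and to $1$ for $|t|\ge2$. Write $\varpi=\varpi_0(\theta\sigma)$. Fix $Z_0\in\mathcal Z$ and an integer $M\ge8$.

On bounded sets, $|g(z)-g(z')|\le C(|z|+|z'|)|z-z'|$. So for small $\theta$, Lemma 4 and the contraction principle give an even $Z\in\mathcal X_M$ with
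$$Z=\varepsilon Z_0+\theta\,\mathcal R\big[\varpi^{-1}g(\varpi Z)\big],\qquad \|Z-\varepsilon Z_0\|_{\mathcal X_M}\le C\theta\varepsilon^2.\tag{6}$$
It satisfies
$$Z_\sigma-Z_{YY}=\theta\varpi^{-1}g(\varpi Z)+U\delta_0,\qquad |U^{(i)}(\sigma)|\le C_i\,\varepsilon\,(1+|\sigma|)^{-2}.$$

The potential $Q=g'(\varpi Z)$ is even and is $O(\varepsilon)$ in $\mathcal X_M$. By (5), a second contraction, for the bounded function $W-Y$, gives odd functions $W$ and $F$ with
$$W=Y+\mathcal GF,\qquad F=\theta QW,\qquad \|F\|_{\mathcal X_{M-1}}\le C\theta\varepsilon .\tag{7}$$
Put $\mu_l=\iint FH_l$ for $l<M$. These moments vanish for even $l$.

**Lemma 5.** *In each case there are $Z_0\in\mathcal Z$ and $\gamma>0$, independent of $M$, such that for small $\theta$*
$$|\mu_1|\ge C^{-1}\theta^\gamma,\qquad |\mu_l|\le C\theta^\gamma\quad(l<M).$$

*Proof.* Remainders in $F$ are measured in $\mathcal X_{M-2}$, on which these moments are bounded functionals.

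In case (A), $F=\theta Yg'(Z_0)+O(\theta^2)$. Apply Lemma 3 to $G=g'$ and take $\gamma=1$.

In case (B), let $g_j$ be the Taylor coefficients of $g$ at $0$, and let $g_p$ be the first nonzero one. If $p\ge3$, then
$$F=pg_p\theta\varepsilon^{p-1}\big(YZ_0^{p-1}+O(\theta)\big).$$
Apply Lemma 3 to $G(z)=z^{p-1}$ and take $\theta^\gamma=\theta\varepsilon^{p-1}$.

Now let $p=2$, and take any $Z_0\ne0$. Put $Z_1=\mathcal R(Z_0^2)$ and $W_1=\mathcal G(YZ_0)$. Since $\varepsilon\le\theta^2$, equations (6) and (7) give
$$Z=\varepsilon Z_0+g_2\theta\varepsilon^2Z_1+O(\theta^2\varepsilon^2),\qquad W=Y+2g_2\theta\varepsilon W_1+O(\theta^2\varepsilon),$$
in $\mathcal X_M$ and in $L^\infty$ respectively. Hence
$$F=2g_2\theta\varepsilon\,\varpi YZ_0+3g_3\theta\varepsilon^2\,YZ_0^2+g_2^2\theta^2\varepsilon^2\,(2YZ_1+4Z_0W_1)+O\big((|g_3|+\theta)\theta^2\varepsilon^2\big).$$

For every $n$, $Z_0$ is the $n$-th $\sigma$-derivative of an element of $\mathcal Z$. Integration by parts shows that the moments of the first term are smaller than any power of $\theta$. If $g_3\neq0$, we may therefore take $\theta^\gamma=\theta\varepsilon^2$. If $g_3=0$, we may take $\theta^\gamma=\theta^2\varepsilon^2$, provided that
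$$I=2\iint Y^2Z_1+4\iint YZ_0W_1\ne0 .$$

Put $I_0=\int|\Theta|^2(2|\omega|)^{-5/2}d\omega>0$, where $\Theta$ is the profile of $Z_0$. Testing the equation of $Z_1$ against $Y^4$ and using Plancherel's theorem gives
$$-12\iint Y^2Z_1=\iint Y^4Z_0^2=48I_0 .$$
The time Fourier transform of $W_1$ is
$$\Theta(\omega)\,Y\Big(\frac{|Y|}{4\kappa}+\frac1{4\kappa^2}\Big)e^{-\kappa|Y|}.$$
Since $\operatorname{Re}\kappa^{-1}=(2|\omega|)^{-1/2}$ and $\operatorname{Re}\kappa^{-2}=0$, we obtain $\iint YZ_0W_1=3I_0$. Thus $I=-8I_0+12I_0>0$. □

To place a pulse in the interval we use the cutoff
$$\zeta=\chi(\theta^{1/8}Y)\,\chi(\theta^{1/4}\sigma).$$
On its support, $\Lambda\le C\theta^{-1/4}$ and $y^2+|t|\le\theta^{3/4}$. Where $\zeta\neq1$, we have $\Lambda\ge\theta^{-1/4}/16$. We call a quantity *negligible* if it is uniformly $O(\theta^{M/4-2})$.

**Lemma 6.** *Under (2), Property (D) holds at $\bar z=0$ in cases (A) and (B).*

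*Proof.* Define $\theta$ by $\theta^{\gamma+3/2}=\rho^{1/4}$. Then fix $M$ so large that negligible quantities are $O(\rho^2)$.

*The pulse.* Put $P=\zeta e^{ct}Z$ and $u^P=\chi(\theta^{1/4}\sigma)e^{ct}\theta^{-1/2}U(\sigma)$. Interior parabolic estimates give $|Z_Y|\le C\Lambda^{-M}$ for $|Y|\ge2$. Therefore
$$P_t-AP=g(P)+u^P\delta_a+\text{negligible}.\tag{8}$$

*The scattered field.* Let $D$ solve $D_t=AD+S$ from zero data, where $S=\zeta e^{ct}\theta^{-1/2}F$. Then $|D|\le C$.

For $x,x'$ near $a$, we have $e^{-ct}p_t(x,x')=E(x-x',t)+O(e^{-1/(Ct)})$. This follows by comparison with the Dirichlet and Neumann kernels. Together with (5), it shows that $D-e^{ct}\sqrt\theta\,\mathcal GF$ is negligible on the support of $\zeta$.

Let $w$ be given by the last statement of Lemma 2. Then $w+D-e^{ct}\sqrt\theta\,W$ is negligible on that support. Consequently
$$g'(P)(w+D)=S+\text{negligible}.\tag{9}$$
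Indeed, where $\zeta=1$ this follows from (7), and elsewhere both $g'(P)(w+D)$ and $S$ are negligible.

*Its final value.* In Duhamel's formula for $D(\Delta/2)$, the kernel $e^{ct}p_{\Delta/2-t}(x,a+y)$ solves the backward heat equation in $(y,t)$. Its derivatives of each fixed order are $O(\Delta^{-C})$. Expand it in the polynomials $H_l(y,t)$, $l<M$. The remainder contributes $O(\Delta^{-C}\theta^{M/2})$, and
$$\iint\zeta\,\theta^{-1/2}F\,H_l(y,t)\,dy\,dt=\theta^{1+l/2}\mu_l+\text{negligible}.$$
Only odd $l$ contribute. Lemma 5 now gives
$$\|D(\Delta/2)-\theta^{3/2}\mu_1\,d_{\Delta/2}\|_\infty\lesssim\theta^{\gamma+5/2}.\tag{10}$$

*Superposition.* Put $\beta=\alpha/(\theta^{3/2}\mu_1)$, so that $|\beta|\le C\rho^{3/4}$. Take
$$z^{\rm app}=P+\beta(w+D),\qquad u=u^P+\beta u^w .$$
By (8), (9) and Taylor's formula for $g$, the function $z^{\rm app}$ solves (1) with a residual $\lesssim\beta^2+\rho^2\lesssim\rho^{3/2}$. It is bounded independently of $L$. It vanishes at $t=-\Delta/2$ and equals $\beta D(\Delta/2)$ at $t=\Delta/2$. By (F2) and (10), the exact solution satisfies
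$$\|z(\Delta/2)-\alpha d_{\Delta/2}\|_\infty\lesssim\rho\theta+\rho^{3/2}.$$

Finally, $\|u^P\|_{L^q}\le C\theta^{1/q-1/2}$ in case (A), and $\|u^P\|_{C^m}\le C\varepsilon\theta^{-m-1/2}\le C\theta$ in case (B). Also $\|\beta u^w\|_{\mathcal U}\lesssim\rho^{3/4}$. As $\theta$ is a fixed power of $\rho$, Property (D) follows. □

### 3.4. The dipole at other steady states

A steady state with nonzero mean slope supplies its own odd part. The sign of the dipole must then come from the pulse.

**Lemma 7.** *Assume (2). Let $\bar z^\circ$ be a steady state such that $J_{f'}(\bar z^\circ(a),\cdot)$ takes both signs on $\mathcal Z$. Then Property (D) holds with $\mathcal U=L^q$ at all steady states $\bar z$ near $\bar z^\circ$, with uniform constants.*

*Proof.* Let $h=\bar z(a)$, and let $b$ be the mean slope of $\bar z$. By continuity, there are fixed $Z^\pm\in\mathcal Z$ with $\pm J_{f'}(h,Z^\pm)\ge C^{-1}$. We may assume $\alpha\neq0$. We choose $Z_0\in\{Z^+,Z^-\}$, $\theta$ and $\beta$ so that
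$$(b+\beta)\,\theta^{5/2}J_{f'}(h,Z_0)=\alpha .\tag{11}$$

* If $|b|>\rho^{3/4}$, take $\beta=0$ and $w=0$, choose $Z_0$ to match the sign, and solve for $\theta$.
* If $|b|\le\rho^{3/4}$, take $\theta=\rho^{1/10}$ and $Z_0=Z^+$, and solve for $\beta$. For a small neighbourhood and large $L$, this case occurs only if $\bar z^\circ$ has mean slope zero. Lemma 2 then provides $w$.

Put $B=|b|+|\beta|$. In both cases
$$B\le C,\qquad\theta\le C\rho^{1/10},\qquad|\beta|\le C\rho^{3/4},\qquad B\theta^{5/2}\le C\rho .$$
Take $M=88$, so that negligible quantities are $O(\rho^2)$.

*The pulse.* Let $z_e(y)$ be the even solution near $y=0$ of $-z_e''=f(z_e)+\bar u\delta_0$ with $z_e(0)=h$. Gronwall's lemma gives $\bar z-z_e=by+O(|b|y^2)$. Solve
$$Z=Z_0+\theta\,\mathcal R\big[\zeta\,(f(z_e+Z)-f(z_e))\big],\qquad z_e=z_e(\sqrt\theta\,Y).$$
Since $\theta\Lambda^2\le C\theta^{1/2}$ on the support of $\zeta$, this is a contraction on a ball of even functions of $\mathcal X_M$. It gives $\|Z-Z_0\|_{\mathcal X_M}\le C\theta^{1/2}$. As in (8), $P=\zeta Z$ satisfies
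$$P_t-P_{xx}=f(z_e+P)-f(z_e)+u^P\delta_a+\text{negligible},\qquad\|u^P\|_{L^q}\le C\theta^{1/q-1/2}.$$

*The interaction.* The function $z_r=\bar z+\beta w$ solves (1) with control $\bar u+\beta u^w$, up to a residual $\lesssim\rho^{3/2}$. On the support of $\zeta$ put $\xi=z_r-z_e$, so that $\xi=(b+\beta)y+O(B\theta\Lambda)$. Define there
$$S=f(z_r+P)-f(z_r)-f(z_e+P)+f(z_e)=\xi\int_0^1\big(f'(z_e+s\xi+P)-f'(z_e+s\xi)\big)\,ds,$$
and put $S=0$ elsewhere.

The integrand and $f'(h+Z_0)-f'(h)$ are both $O(\Lambda^{-M})$, and they differ by $O(\theta^{3/8})$. Their difference is therefore $O(\theta^{3/16}\Lambda^{-M/2})$. By (11),
$$|S|\le CB\theta^{1/2}\Lambda^{1-M},\qquad \iint yS\,dx\,dt=\alpha+O(B\theta^{5/2+3/16}).$$

Let $s_0=\iint S\,dx\,dt=O(B\theta^2)$, and put $u^D=-s_0\theta^{-1}\psi(t/\theta)$. Let $D$ solve $D_t=AD+S+u^D\delta_a$ from zero data. By (F2), $|D|\le CB\theta^{3/2}$. The source has total mass zero, and (F1) gives, on its support,
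$$p_{\Delta/2-t}(x,a+y)=p_{\Delta/2}(x,a)+y\,d_{\Delta/2}(x)+O\big(\Delta^{-C}(y^2+|t|)\big).$$
Hence $\|D(\Delta/2)-\alpha d_{\Delta/2}\|_\infty\lesssim\rho\,\theta^{3/16}$.

*Superposition.* Take $z^{\rm app}=z_r+P+D$ and $u=\beta u^w+u^P+u^D$. Apart from the errors already listed, the residual is
$$f(z_r+P)+VD-f(z_r+P+D)=O(|P||D|)+O(\beta^2w^2+D^2).$$
The last term is uniformly $\lesssim\rho^{3/2}+B\theta^3$. The term $O(|P||D|)$ is uniformly small and supported in $|t|\le\theta^{3/4}$, and its space-time $L^1$ norm is $O(B\theta^3)$.

By (F2), the exact solution exists and is bounded independently of $L$. At time $\Delta/2$ it differs from $z^{\rm app}=\bar z+D$ by $\lesssim\rho^{3/2}+\rho\theta^{1/2}$. Since $\|u\|_{L^q}\lesssim\theta^{1/q-1/2}+\rho^{3/4}$, Property (D) follows. □

## 4. Motion Planning

We now cancel more and more modes on shorter and shorter time intervals. The scheme follows Lebeau and Robbiano [1], with a superlinear iteration for the nonlinear error in the spirit of [18].

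**Lemma 8.** *Property (D) at $\bar z$ implies that (1) is $\mathcal U$-controllable at $\bar z$. The radius $r_0$ is uniform wherever the constants in (D) and (F1) are.*

*Proof.* Suppose $\|\phi-\bar z\|_\infty\le\rho^{1+\nu/4}$. Put
$$N=\lceil L^{3/5}\rceil,\qquad t_j=(j-\tfrac12)\Delta,\qquad\tau=2N\Delta=O(L^{-3/20}).$$

*Step 1: a linear plan.* Consider
$$z^{\rm lin}(t)=e^{tA}(\phi-\bar z)+\int_0^tp_{t-s}(\cdot,a)\,v(s)\,ds+\sum_{j\le N,\ t_j<t}\alpha_jd_{t-t_j},$$
$$v(t)=\sum_{j\le N}\frac{v_j}{\Delta}\,\psi\Big(\frac{t-t_j}\Delta\Big).$$
Let $c_n=\langle\phi-\bar z,e_n\rangle/(e_n(a)^2+e_n'(a)^2)$ and $\psi_n=\int\psi(s)e^{\lambda_n\Delta s}ds\ge1$. The first $N$ modes of $z^{\rm lin}(\tau)$ vanish if
$$\sum_jv_je^{\lambda_nt_j}=-\frac{c_ne_n(a)}{\psi_n},\qquad\sum_j\alpha_je^{\lambda_nt_j}=-c_ne_n'(a),\qquad n\le N.$$

These are Vandermonde systems in the nodes $r_n=e^{\lambda_n\Delta}\ge C^{-1}$. By (F1), $(1+r_k)/|r_k-r_n|\le C/\Delta$ for $k\ne n$. Lagrange interpolation gives
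$$\sum_j(|v_j|+|\alpha_j|)\le(C/\Delta)^N\rho^{1+\nu/4}\le\rho,$$
because $N\log(C/\Delta)=o(L)$. It follows that $\|v\|_{\mathcal U}\lesssim\rho$ and $\|z^{\rm lin}(j\Delta)\|_\infty\lesssim\rho$.

All sources act before time $N\Delta$, and $N^3\Delta\ge L^{21/20}$. Hence
$$\|z^{\rm lin}(\tau)\|_\infty\le C\rho\sum_{n>N}n\,e^{-\lambda_nN\Delta}\le\rho^2 .$$

*Step 2: realizing the plan.* On $[(j-1)\Delta,j\Delta]$, let $(z^j,u^j)$ be the trajectory that (D) provides for $\alpha_j$, translated in time. For $N<j\le2N$ take $(z^j,u^j)=(\bar z,0)$. Apply the control $\bar u+v+\sum_ju^j$, and put
$$\mathcal E_j=\|z(j\Delta)-\bar z-z^{\rm lin}(j\Delta)\|_\infty,\qquad\mathcal E_0=0.$$

Suppose $\mathcal E_{j-1}\le\rho$. On the $j$-th interval, $\xi=z-z^j$ starts from $z((j-1)\Delta)-\bar z$. As long as $|\xi|\le1$, it solves
$$\xi_t=A\xi+(\tilde V-V)\xi+v\delta_a,\qquad|\tilde V-V|\le C(|z^j-\bar z|+|\xi|).$$
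By (F2), the solution exists on the whole interval and $|\xi|\lesssim\rho$. Also by (F2),
$$\int\|z^j-\bar z\|_\infty\,dt\le C\|u^j\|_{L^1}\le C\rho^\nu.$$
So the term $(\tilde V-V)\xi$ changes $\xi$ by $\lesssim\rho^{1+\nu}$. With the last inequality of (D), this gives
$$\mathcal E_j\le C\mathcal E_{j-1}+e^{o(L)}\rho^{1+\nu}.$$
Since $C^{2N}=e^{o(L)}$, the induction closes. For large $L$ we obtain
$$\|z(\tau)-\bar z\|_\infty\le\rho^{1+\nu/2},\qquad|z|\le K+1,\qquad\|u-\bar u\|_{\mathcal U}\le\rho^{\nu/2},$$
with $u-\bar u\in C_c^\infty(0,\tau)$.

*Step 3: iteration.* The final state satisfies the starting hypothesis with $L$ replaced by $\frac{1+\nu/2}{1+\nu/4}L$, so the construction can be repeated. The values of $L$ grow geometrically. If the first one is large, the durations have a sum $T_*\le T$, and the series of controls converges in $\mathcal U$ with norm at most $\varepsilon_0$.

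The solution is bounded on $[0,T_*)$. Since $\|p_t(\cdot,a)\|_{L^2}\le Ct^{-1/4}$ and $u\in L^q$ for some $q>4/3$, Duhamel's formula extends it continuously in $L^2$ to $T_*$. Its value there is $\bar z$, and the control $\bar u$ holds this state until time $T$. □

**Theorem 9.** *Let $f\in C^2(\mathbb R)$ satisfy $f(0)=0$, and assume that $f$ is not linear.*

1. *For every $q\in[1,2)$, System (1) is $L^q$-controllable at $0$ if and only if (2) holds.*
2. *If moreover $f\in C^\infty$ and $f^{(p)}(0)\neq0$ for some $p\ge2$, then for every $m$, System (1) is $C^m$-controllable at $0$ if and only if (2) holds.*

*Proof.* Necessity is Lemma 1. Sufficiency in statement 2 follows from Lemma 6 in case (B) and Lemma 8. This also proves statement 1 when $f$ is a quadratic polynomial. Every other nonlinear $f$ falls under case (A). □

**Remark 1.** Statement 2 covers every real analytic nonlinear $f$ with $f(0)=0$. In statement 1 the state is bounded but need not be small in $L^\infty$. This cannot be avoided when $f$ is linear near $0$ and some $e_n$ vanishes at $a$. For linear $f$, the conclusion fails on the dense set of zeros of the eigenfunctions.

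**Theorem 10.** *Assume (2), and let $f$ be a polynomial of even degree at least four. Then (1) is $L^q$-controllable at every steady state, for every $q\in[1,2)$. If two steady states lie in the same connected component of the set of steady states, an $L^q$ control steers the first exactly to the second in finite time.*

*Proof.* Let $p$ be the degree. By Lemma 3, there is $Z\in\mathcal Z$ with $\iint Z^{p-1}Y^2\neq0$. For every $h$, the function $s\mapsto J_{f'}(h,sZ)$ is then a polynomial of odd degree, so it takes both signs. Lemmas 7 and 8 give the first statement, with a locally uniform radius.

Mutual reachability in finite time is therefore an equivalence relation with open classes on the set of steady states. Each connected component lies in one class. □

When the zero dynamics is globally stable, Theorem 9 becomes global.

**Corollary 11.** *Assume (2). Let $f\in C^2$ be nonlinear, with $\int_0^zf\le0$ for all $z$ and $zf(z)\le0$ for large $|z|$. Then, for every $q\in[1,2)$, every $\phi\in L^\infty(0,1)$ can be steered exactly to zero in finite time by an $L^q$ control.*

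*Proof.* The hypothesis implies $f(0)=0$. Run the zero dynamics: solve the equation on $(0,a)$ and on $(a,1)$ with $z(a,t)=0$, and put $u=-[z_x]_a$. The maximum principle bounds $z$, and $|u|\le C(1+t^{-1/2})$. Both problems are gradient systems, so $z(t)$ approaches their sets of equilibria uniformly [19].

An equilibrium $\xi$ on $(0,a)$ satisfies
$$\xi'^2=\xi'(a)^2-2\int_0^\xi f\ \ge\ \xi'(a)^2.$$
If $\xi\not\equiv0$, it is strictly monotone, so $\xi(0)\xi'(0)<0$. This contradicts the boundary condition. The same argument applies on $(a,1)$. Hence $z(t)\to0$ uniformly, and Theorem 9 completes the transfer. □

## 5. Case Study

The following examples are direct consequences of the results above.

**A rational position.** Take Dirichlet conditions and $a=1/3$. The linearized control cannot influence any of the modes $\sin3n\pi x$. Yet for $f(z)=z^2$, $z(1-z)$, $-z^3$ or $\sin z$, small states can be steered to zero in any time, with controls small in any given $C^m$.

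**The array of [7].** Zheng and Zhu simulate twelve actuators at the points $j/13$, with $k_0=k_1=10$. For any nonlinearity in Theorem 9, each one of them alone gives small-time local null controllability. This remains true with Dirichlet conditions, where all twelve together miss the mode $\sin13\pi x$ of the linear equation.

**The Allen–Cahn equation.** Take $f(z)=\lambda(z-z^3)$ with $\lambda>0$, insulated ends and $a\ne\frac12$. Corollary 11, applied to $z\mp1$, steers every bounded state exactly to either phase $\pm1$ in finite time.

## 6. Conclusion

At the zero state of a one-dimensional semilinear heat equation, the arithmetic obstruction to pointwise control occurs only when the equation is linear. For every other $C^2$ reaction term vanishing at zero, mirror symmetry is the only obstruction to small-time local null controllability. For polynomials of even degree at least four and nonsymmetric configurations, the same design gives exact set-point transfers within each connected component of steady states.

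Nonconstant set points are not settled here for general $f$. If $f'$ is convex or concave, as it is for a cubic, $J_{f'}(h,\cdot)$ does not change sign and Lemma 7 does not apply.
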